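# Input density-free testing of the Wiener structure at the minimax rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Whether a system with fading memory is a Wiener system is tested from $n$ observations. The input and the noise are white, with unknown distributions. The input has a density, and bounds on its fourth moment and on the noise variance are given. Under the hypothesis, the characteristic is Lipschitz and the impulse response obeys a known summable polynomial bound. Under the alternative, the system is arbitrary, with Lipschitz constant $a_i$ in the input $i$ steps back. For $a_i$ decaying regularly, at a rate between polynomial and exponential, the smallest detectable distance from the Wiener class is of the order of the solution $\theta$ of $\sum_i\log^+(a_i/\theta)=2\log n$. A single test, which knows neither the $a_i$ nor the density, attains this order. For a bounded density, no test improves on it by more than a constant factor. The same equation with $\log n$ gives the minimax error of black-box identification. For a bounded input, somewhat shorter memory, and Gaussian noise of known variance, the detectable distance drops to $n^{-1/4}$. The results are asymptotic.**

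***Index Terms*—Fading memory, minimax testing, nonparametric identification, structure detection, system identification, Wiener system.**

## I. INTRODUCTION

Nonparametric methods for Wiener systems, [1], [2], take the structure of the system for granted. Greblicki [1] allowed an arbitrary input density by regressing the output on the last few inputs with a product kernel. Such an estimate returns a curve whether or not the data come from a Wiener system. We ask how large a departure from that structure must be before the data can reveal it.

Structure detection has a long history, see [3]. Existing procedures check consequences of the structure, e.g., the behavior of linear approximations at several set points, and these conditions are necessary but not sufficient, [4]. A nonparametric test for Hammerstein systems is given in [5]. In regression with a fixed number of variables, there are consistent tests of a single-index model, [6], [7], and adaptive rate-optimal tests of a parametric one, [8]. Minimax detection of functions of very many variables has been studied in Gaussian white noise of known level, [9]. Estimating a Lipschitz function of infinitely many variables is known to be slower than any power of $n$, [10], [11]. We know of no test of the Wiener structure with guaranteed power against general systems with fading memory, [12].

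We give such a test and show that it is rate-optimal. The input and the noise are white and satisfy moment bounds, and the Wiener class is restricted by known constants. The memory of the alternative is unknown and decays regularly, at a rate between polynomial and exponential. The detectable distance turns out to be the water level of reverse water-filling, [13], at rate $2\log n$. The upper bound holds for all input densities and the lower bound for every bounded one. The two differ only by a constant factor.

The test compares residuals at instants preceded by similar inputs, as in [6], with a product kernel, as in [1]. One partition of the inputs would lose an unbounded factor in our bound, so we scan many. The lower bound rests on a Lipschitz system whose noise-free output cannot be told from white Gaussian noise independent of the input.

## II. THE PROBLEM

The system is
$$Y_t=F(\mathbf U_t)+Z_t,\qquad \mathbf U_t=(U_{t-1},U_{t-2},\ldots),$$
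and we observe $(U_{t-1},Y_t)$, $t=1,\ldots,n$. Two numbers, $M\ge1$ and $\alpha>1$, are known. The inputs are i.i.d. with an unknown density $f$. The disturbances are i.i.d. and independent of the inputs, and
$$EU_t^4\le M^4,\qquad EZ_t=0,\qquad EZ_t^2\le M^2. \tag{1}$$

For a summable sequence $a=\{a_i\}$, called the memory profile, $\mathcal F(a)$ is the class of systems with
$$|F(0)|\le M,\qquad |F(u)-F(v)|\le\sum_{i\ge1}a_i|u_i-v_i|. \tag{2}$$
The system under test belongs to $\mathcal F(b)$, where $b_i=Mi^{-\alpha}$. A profile is *admissible* if it is nonincreasing, $ia_i$ is nonincreasing for large $i$, and $\rho^i\le a_i\le b_i$ for some $\rho\in(0,1)$. In particular, $b$ is admissible.

The Wiener class $\mathcal W\subset\mathcal F(b)$ consists of the systems
$$F(u)=m\Big(\sum_{i\ge1}k_iu_i\Big),\quad |m(0)|\le M,\quad |m(x)-m(y)|\le|x-y|,\quad |k_i|\le b_i. \tag{3}$$
The unit Lipschitz constant merely fixes the scale between the two blocks. Every system examined in [1] belongs to $\mathcal W$ if $M$ is large enough.

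By $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_4$ we denote the $L^2$, $L^1$, and $L^4$ norms under the law of $\mathbf U_t$. Let $d(F)=\inf_{G\in\mathcal W}\|F-G\|$. The error of a test is
$$\mathrm{Err}_n(a,\varepsilon)=\sup_{F\in\mathcal W}P\{\text{reject}\}+\sup_{F\in\mathcal F(a),\ d(F)\ge\varepsilon}P\{\text{accept}\},$$
with both suprema taken also over the noise distributions satisfying (1).

For an admissible profile, define
$$R(\theta)=\sum_{i\ge1}\log^+\frac{a_i}{\theta},\qquad p(\theta)=\#\{i:a_i>\theta\}. \tag{4}$$
The *water level* $\vartheta(r)$, $r>0$, is the unique solution of $R(\theta)=r$. Below, $c$ and $C$ are positive constants depending only on $M$, $\alpha$, and, where a profile is involved, on $a$.

Three facts will be used. Let $\ell_0=2+\lceil6\log_2(1/\rho)\rceil$. If $p=p(\theta)\ge1$, then $\theta\ge a_{p+1}\ge\rho^{2p}$, and so
$$2^{-\ell_0p(\theta)}\le\theta^3. \tag{5}$$
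Dividing $\theta$ by $D\ge1$ increases each positive term of $R(\theta)$ by $\log D$. Hence
$$e^{R(\theta)}D^{p(\theta)}\le e^r\quad\text{for }\theta=D\vartheta(r). \tag{6}$$
Finally, $c\log^2(1/\theta)\le R(\theta)\le C\min\{1/\theta,\,p^2(\theta)\}$ for small $\theta$. Thus, for large $r$,
$$e^{-C\sqrt r}\le\vartheta(r)\le C/r,\qquad p(\vartheta(r))\ge c\sqrt r. \tag{7}$$
By (6), wasting a factor $C^{p}$ in the number of observations costs only a constant factor in the distance. By (5), the same is true of any power of $1/\theta$.

## III. THE TEST

### A. The algorithm

Let $[y]_H$ denote $y$ clipped to $[-H,H]$. Let $\mathbf U_t^q$ be $\mathbf U_t$ with all coordinates after the $q$th set to zero. Put
$$\gamma=\frac{\alpha-1}{10\alpha-7},\qquad \mu=2+\Big\lceil\frac{40}{\alpha-1}\Big\rceil,\qquad\lambda=2\mu+95.$$

The first half of the data is used to fit a Wiener model. For a finite family $\mathcal G$ of systems depending on $u_1,\ldots,u_q$, let $\hat F$ maximize
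$$\sum_{t=q,2q,\ldots;\ t\le n/2}\big(2[Y_t]_H\,G(\mathbf U_t)-G^2(\mathbf U_t)\big) \tag{8}$$
over $G\in\mathcal G$. In the test, $\mathcal G$ is the net $\mathcal W_\eta\subset\mathcal W$ of Lemma 1, with $\eta=n^{-\gamma}$, $H=\eta^{-2}$, and $q=\lceil\eta^{-2/(\alpha-1)}\rceil$.

The first half also defines nested partitions $\mathcal Q_0,\mathcal Q_1,\ldots$ of the line. For $l=1,\ldots,2^j-1$, the partition $\mathcal Q_j$ has a *fixed cut* at the solution of $x/(1+|x|)=2l/2^j-1$. It also has a cut at the empirical quantile of order $l/2^j$ of the inputs in the first half. So $\mathcal Q_0$ is trivial, and $\mathcal Q_j$ has fewer than $2^{j+1}$ cells. Let $K_j(x,y)$ be $1$ if $x$ and $y$ lie in the same cell of $\mathcal Q_j$, and $0$ otherwise.

A vector $\mathbf j=(j_1,j_2,\ldots)$ assigns a resolution to every lag, and $|\mathbf j|=\sum_i j_i$. For an integer $\ell\ge1$, let $\mathcal J_\ell$ consist of all sums $\mathbf j=\mathbf s+\boldsymbol\nu$ of nonnegative integer vectors such that $\ell\ge s_1\ge s_2\ge\cdots$, $s_{\ell+1}=0$, and
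$$\sum_i\nu_iw_i\le\ell,\qquad w_i=1+2\log_2^+(i/\ell). \tag{9}$$

At level $\ell$, take $q=2^{\mu\ell}$ and $H=2^{11\ell}$. Let $T$ be the set of $t=n,n-q,\ldots$ with $t-q\ge n/2$, and let $N=|T|$. With residuals $e_t=[Y_t-\hat F(\mathbf U_t^q)]_H$, define
$$S_{\ell,\mathbf j}=\frac{2^{|\mathbf j|}}{N(N-1)}\sum_{t,t'\in T,\ t\ne t'}e_te_{t'}\prod_iK_{j_i}(U_{t-i},U_{t'-i}). \tag{10}$$
The test rejects the Wiener structure if $S_{\ell,\mathbf j}>2^{-19\ell}$ for at least one pair satisfying
$$\ell\ge\log\log n,\qquad 2^{\lambda\ell}\le n^\gamma,\qquad\mathbf j\in\mathcal J_\ell,\qquad 2^{|\mathbf j|+\lambda\ell}\le n^2. \tag{11}$$
Only $M$ and $\alpha$ enter the algorithm.

### B. Convergence

*Theorem 1:* For every admissible profile $a$, there is a constant $C_a$, depending only on $a$, $M$, and $\alpha$, such that the above test satisfies
$$\mathrm{Err}_n\big(a,\,C_a\vartheta(2\log n)\big)\to0\ \text{ as }n\to\infty,$$
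uniformly over all input densities satisfying (1).

Taking $a=b$, we see that the test is consistent against every $F\in\mathcal F(b)$ with $d(F)>0$.

*Proof:* Let $g=F-\hat F$. By Lemmas 1 and 2 in the Appendix,
$$E\|g\|^2\le d^2(F)+C\eta+C\eta^{-3}\big(\eta^{-2-3/(\alpha-1)}/n\big)^{1/2}\le d^2(F)+Cn^{-\gamma}.$$
Since $\|g\|\ge d(F)$, Markov's inequality shows that, with probability tending to one,
$$\|g\|^2\le d^2(F)+\delta^2,\qquad\delta=n^{-\gamma/4}. \tag{12}$$
From now on we assume (12) and the conclusion of Lemma 5, and take $n$ large. All bounds are uniform in $F$, $f$, and the noise.

If $F\in\mathcal W$, then (11) and (12) give $\|g\|\le2^{-11\ell}$ at every tested level. By Lemma 5, $S_{\ell,\mathbf j}\le C2^{-20\ell}<2^{-19\ell}$, and the test accepts.

Let now $F\in\mathcal F(a)$. Put
$$D=2^{2(\lambda+2)\ell_0/\gamma},\qquad\theta=D\vartheta(2\log n),\qquad\ell=\ell_0p(\theta).$$
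Take $\mathbf s$, $\Delta_{\boldsymbol\nu}$, $\Pi$, and $C_1$ from Lemma 4. By (6),
$$e^{R(\theta)}2^{2(\lambda+2)\ell/\gamma}\le n^2,$$
while (5) and (7) give $2^\ell\ge\theta^{-3}\ge c\log^3n$. Since $2^{|\mathbf s+\boldsymbol\nu|}\le e^{R(\theta)}4^\ell$, every pair $(\ell,\mathbf s+\boldsymbol\nu)$ with $\boldsymbol\nu$ obeying (9) satisfies (11).

Suppose that $d(F)\ge3C_1\theta$. As $(1-\delta)\hat F\in\mathcal W$, (12) yields $\|g+\delta\hat F\|^2\ge\|g\|^2-\delta^2$, and hence $\langle g,\hat F\rangle\ge-C\delta$. Therefore
$$\|g\|^2-C\delta\le\langle g,F\rangle\le\|\Pi g\|\,\|F\|+C_1\theta\|g\|.$$
Here $\|g\|\ge3C_1\theta$, $\|F\|\le C$, and $\delta=o(\theta^2)$ by (7). Thus $\|\Pi g\|\ge c\theta^2\ge\theta^3\ge2^{-\ell}$.

By Lemma 3, $\Pi g$ is a sum of at most $8^\ell$ orthogonal components $\Delta_{\boldsymbol\nu}g$. One of them has squared norm at least $2^{-5\ell}$. For the corresponding $\mathbf j=\mathbf s+\boldsymbol\nu$, let $E_{\mathbf j}$ be the conditional expectation given the cells of $u_i$ in $\mathcal Q_{j_i}$, $i\ge1$. Then $\|E_{\mathbf j}g\|^2\ge2^{-5\ell}$, and Hölder's inequality gives
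$$\|E_{\mathbf j}g\|_1\ge\|E_{\mathbf j}g\|^3/\|g\|_4^2\ge c2^{-15\ell/2}.$$
By Lemma 5, $S_{\ell,\mathbf j}\ge c2^{-17\ell}>2^{-19\ell}$, and the test rejects. The theorem follows with $C_a=3C_1D$. ■

### C. Lower bound

*Theorem 2:* Let $a$ be admissible and let $f\le f^*<\infty$. Every sequence of tests, even one designed for this $a$ and this $f$, satisfies
$$\liminf_{n\to\infty}\mathrm{Err}_n\Big(a,\frac{\vartheta(2\log n)}{960f^*}\Big)\ge1.$$
This remains true if the noise is known to be Gaussian, with unknown variance.

*Proof:* Apply Lemma 7 with $N=n$ and $\varepsilon=\vartheta(2\log n)/(48f^*)$, which exceeds $n^{-\gamma}$ for large $n$ by (7). Draw $F$ as in that lemma and add Gaussian noise of variance $\sigma^2<M^2$. With probability tending to one, $F$ belongs to the alternative.

The law of the observations, averaged over $F$, is within $o(1)$ in total variation of the law produced by the system $0\in\mathcal W$ with Gaussian noise of variance $\sigma^2+\varepsilon^2$. This variance satisfies (1) for large $n$. Hence the two error probabilities of any test add up to at least $1-o(1)$. ■

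### D. Known noise variance

In the last proof, the departure from the Wiener structure passes for additional noise. If the noise variance is known, the rate changes completely. The exponent below is familiar from signal detection, see [14].

*Theorem 3:* Let $\alpha>2$ and $|U_t|\le M$. Let the noise be Gaussian with a known variance $\sigma^2>0$, and let $\mathrm{Err}_n$ refer to this noise only.

(i) If $n^{1/4}\varepsilon_n\to\infty$, there are tests, not depending on $f$, with $\mathrm{Err}_n(b,\varepsilon_n)\to0$.

(ii) If $n^{1/4}\varepsilon_n\to0$, $a$ is admissible, and $f$ is bounded, then $\liminf_n\mathrm{Err}_n(a,\varepsilon_n)\ge1$ for all tests.

*Proof:* (i) Take the net of Lemma 1 for bounded inputs, with $\eta=n^{-1/4}$. Its memory length is $q=O(n^{1/4-c})$, and $\log|\mathcal W_\eta|\le Cn^{1/4}$. Let a bar denote the average over $t=q,\ldots,n$. Reject if
$$\min_{G\in\mathcal W_\eta}\overline{(Y-G)^2}>\sigma^2+\varepsilon_n^2/8.$$
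With $h=F-G$, the minimized quantity is $\overline{Z^2}+2\overline{Zh}+\overline{h^2}$. We have $\overline{Z^2}=\sigma^2+O_P(n^{-1/2})$. Conditioning on the input and using the Gaussian tail bound, we get, with probability tending to one,
$$|\overline{Zh}|\le Cn^{-3/8}\big(\overline{h^2}\big)^{1/2}\quad\text{for all }G\in\mathcal W_\eta.$$
If $F\in\mathcal W$, some $G$ has $\sup|h|\le C\eta$, and the test accepts with probability tending to one.

Let $d(F)\ge\varepsilon_n$. Truncating $\mathbf U_t$ to $\mathbf U_t^q$ changes $h$ by at most $C\eta=o(\varepsilon_n)$. Along each residue class modulo $q$, the variables $h^2(\mathbf U_t^q)$ are i.i.d. and bounded, with mean at least $0.8\varepsilon_n^2$. By Chernoff's bound, their average falls below half of the mean with probability at most $\exp(-cn^{1/2}/q)$. Since $n^{1/2}/q\ge cn^{1/4+c}$, a union bound over the classes and the net gives $\overline{h^2}\ge\varepsilon_n^2/4$ for all $G$, with probability tending to one. The test then rejects with probability tending to one.

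(ii) Enlarging $\varepsilon_n$ shrinks the alternative, so we may assume $\varepsilon_n\ge n^{-1/3}$. Apply Lemma 7 with $N=\lceil n^{1/(2\gamma)}\rceil$ and $\varepsilon=20\varepsilon_n$, as (7) permits. Up to $o(1)$ in total variation, the outputs are i.i.d. $\mathcal N(0,\sigma^2+\varepsilon^2)$ and independent of the input. The Kullback–Leibler divergence of this law from that of the system $0$ is $O(n\varepsilon^4)\to0$. ■

### E. Comparison with black-box identification

The same lemmas determine how well a system can be identified when no structure is assumed.

*Theorem 4:* Let $a$ be admissible and $n$ large. There is an estimate $\hat F$, depending on $a$ but not on $f$, such that, under (1),
$$\sup_{F\in\mathcal F(a)}E\|\hat F-F\|^2\le C\vartheta^2(\log n).$$
If $f\le f^*$, this supremum is at least $c\,\vartheta^2(\log n)/f^{*2}$ for every estimate, even in the absence of noise.

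*Proof:* Put $D=2^{(\mu+46)\ell_0}$, $\theta=D\vartheta(\log n)$, and $\ell=\ell_0p(\theta)$. By (6), $e^{R(\theta)}2^{(\mu+46)\ell}\le n$.

Apply Lemma 4 to the partitions made by the fixed cuts alone. Each of the at most $8^\ell$ components $\Delta_{\boldsymbol\nu}F$ of $\Pi F$ is a step function on at most $e^{R(\theta)}4^\ell$ known cells, with $L^4$ norm at most $C2^\ell$. Clipping it at $2^{6\ell}$ and rounding to multiples of $2^{-4\ell}$ changes it by at most $C2^{-4\ell}$ in $L^2$.

Let $\mathcal G$ consist of all sums of such clipped and rounded step functions, one for each $\boldsymbol\nu$. Then
$$\min_{G\in\mathcal G}\|F-G\|\le C_1\theta+C2^{-\ell},\qquad\log|\mathcal G|\le Ce^{R(\theta)}2^{6\ell}.$$
Lemma 2, with $B=2^{9\ell}$, $H=2^{10\ell}$, and $q=2^{\mu\ell}$, bounds the risk by $C(\theta^2+2^{-\ell})$. By (5), this is at most $C\theta^2$.

For the lower bound, apply Lemma 6 with $r=\log n$ and $\varepsilon=\vartheta(r)/(48f^*)$. Use two groups: $\mathbf U_1,\ldots,\mathbf U_n$, and one independent copy $\mathbf U'$. By (7), up to $o(1)$ in total variation, $F(\mathbf U')$ is $\mathcal N(0,\varepsilon^2)$ and independent of both the observations and $\mathbf U'$. Also, $F\in\mathcal F(a)$ with probability tending to one. Therefore
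$$P\big\{F\in\mathcal F(a),\ |\hat F(\mathbf U')-F(\mathbf U')|\ge\varepsilon/2\big\}\ge0.6-o(1),$$
and the maximal risk is at least $\varepsilon^2/8$. ■

## IV. EXAMPLES

For $a_i=A\rho^i$, put $x=\log(A/\theta)/\log(1/\rho)$. Then $R(\theta)=\frac12x^2\log(1/\rho)+O(x)$. For $a_i=Ai^{-\beta}$ with $\beta\ge\alpha$, we have $R(\theta)\sim\beta(A/\theta)^{1/\beta}$. For bounded densities, and $M$ large enough to make these profiles admissible, Theorems 1, 2, and 4 give the following orders. Each is exact up to a constant factor.

| Profile | Detectable distance | Black-box error |
|---|---|---|
| $A\rho^i$ | $\exp\big(-2\sqrt{\log(1/\rho)\log n}\big)$ | $\exp\big(-\sqrt{2\log(1/\rho)\log n}\big)$ |
| $Ai^{-\beta}$ | $(\log n)^{-\beta}$ | $(\log n)^{-\beta}$ |

In both cases, the test reaches with $n$ observations the order of accuracy that a black-box model reaches with $n^2$. For exponential memory, which is the setting of [1], this is a gain by an unbounded factor.

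A single partition, with cells of side $\theta/a_i$ at lag $i$, would not give these rates by the usual bias argument. Condition (2) bounds the oscillation of $F$ in a cell only by a quantity of order $\sum_i\min(a_i,\theta)\asymp p(\theta)\,\theta$. The extra factor $p(\theta)$ is of order $\sqrt{\log n}$ in the first example and $\log n$ in the second.

## V. FINAL REMARKS

The Wiener structure can be tested against all Lipschitz systems with admissible memory, without knowledge of the input density. The optimal rate depends on the memory through one equation, and not knowing the memory costs only a constant factor. The rate is slow, however, and Theorem 2 shows that this is unavoidable. Theorem 3 points to the remedy, which is to measure the noise variance separately.

The proofs of Theorems 1 and 2 use only three properties of $\mathcal W$. It lies in $\mathcal F(b)$, it is closed under multiplication by numbers in $[0,1]$, and it has nets as in Lemma 1. After adjusting $\gamma$ to the size of the nets, both theorems hold for any other model structure with these properties.

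The constants in the test are very large, and (8) is an exhaustive search. The algorithm establishes the rate and is not meant for samples of practical size. We assume a fourth moment of the input, whereas [1] needs only a second. Correlated inputs are not covered.

## VI. APPENDIX

For $F\in\mathcal F(b)$, conditions (1) and (2) give
$$\|F\|_4\le C,\qquad |F(\mathbf U_t)-F(\mathbf U_t^q)|\le\sum_{i>q}b_i|U_{t-i}|. \tag{13}$$
The last sum has $L^4$ norm at most $Cq^{1-\alpha}$. We also use $|y-[y]_H|\le y^2/H$.

### A. Fitting

*Lemma 1:* Let $0<\eta\le1$ and $q=\lceil\eta^{-1/(\alpha-1)}\rceil$. There is a finite set $\mathcal W_\eta\subset\mathcal W$, not depending on $f$, with the following properties. Its elements depend only on $u_1,\ldots,u_q$ and are bounded by $C/\eta$. Every $G\in\mathcal W$ is within $C\eta$ of one of them in $L^2$, and
$$\log|\mathcal W_\eta|\le C\eta^{-2-1/(\alpha-1)}.$$
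If $|U_t|\le M$, the set can be chosen so that the approximation is uniform and $\log|\mathcal W_\eta|\le C(\eta^{-1}+q\log(2/\eta))$.

*Proof:* Set $k_i=0$ for $i>q$, and round the other $k_i$ toward zero to multiples of $\eta/q$. This changes $G$ by at most $C\eta$.

Let $L=\eta\lceil\eta^{-2}\rceil$. Replace $m$ by a polygonal function that is constant on each side of $[-L,L]$ and has slope $\pm1$ between consecutive multiples of $\eta$ inside it. Its value at zero is $m(0)$ rounded toward zero to a multiple of $\eta$. Choosing each slope so as to move toward $m$, we keep the error below $C\eta$ on $[-L,L]$. Elsewhere the error at $x$ is at most $C\eta+\eta x^2$, and (1) gives an $L^2$ error at most $C\eta$.

There are at most $(2Mq/\eta+1)^q$ impulse responses and $(2M/\eta+1)2^{2L/\eta}$ characteristics. For bounded inputs, take for $L$ the least multiple of $\eta$ exceeding $M\sum_ib_i$. ■

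*Lemma 2:* Let the elements of $\mathcal G$ depend on $u_1,\ldots,u_q$, $q\le n/4$, and be bounded by $B\le H$. For $F\in\mathcal F(b)$, the maximizer of (8) satisfies
$$E\|F-\hat F\|^2\le\min_{G\in\mathcal G}\|F-G\|^2+C\Big(\frac BH+Bq^{1-\alpha}+BH\sqrt{\frac{q\log(2|\mathcal G|)}n}\Big).$$

*Proof:* Divide (8) by the number of its terms, which is at least $n/(4q)$. Replace $Y_t$ by $F(\mathbf U_t^q)+Z_t$. By (13), this changes the criterion, uniformly in $G$, by a random variable with mean at most $CBq^{1-\alpha}$.

The terms are now i.i.d. and bounded by $3BH$. Their mean differs from
$$2\langle F,G\rangle-\|G\|^2=\|F\|^2-\|F-G\|^2$$
by at most $C(B/H+Bq^{1-\alpha})$. By Hoeffding's inequality, the largest deviation of the averages from their means has expectation at most $CBH\sqrt{q\log(2|\mathcal G|)/n}$. The excess risk of the maximizer is at most twice the uniform error of the criterion. ■

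### B. Approximation

*Lemma 3:* At level $\ell$, there are at most $4^\ell$ vectors $\mathbf s$ and at most $8^\ell$ vectors $\boldsymbol\nu$. Every $\mathbf j\in\mathcal J_\ell$ has at most $2\ell$ nonzero entries. They are at most $2\ell$ and occur at lags $i\le4^\ell$.

*Proof:* The number of vectors $\mathbf s$ is $\binom{2\ell}{\ell}$. Since $2^{-w_i}=\frac12\min(1,\ell^2/i^2)$, we have $\sum_i2^{-w_i}\le\ell$. Also, $(1-y)^{-1}\le4^y$ for $0\le y\le\frac12$. So the number of solutions of (9) is at most
$$2^\ell\sum_{\boldsymbol\nu}2^{-\sum_i\nu_iw_i}=2^\ell\prod_i(1-2^{-w_i})^{-1}\le8^\ell.$$
Finally, (9) implies $|\boldsymbol\nu|\le\ell$, and $\nu_i=0$ for $i>\ell2^{\ell/2}$. ■

The next lemma uses Markov's inequality on an orthogonal expansion, as is done for Boolean functions of small total influence, [15].

*Lemma 4:* Let $a$ be admissible and $\theta$ small. Put $\ell=\ell_0p(\theta)$ and $s_i=\lceil\log_2^+(a_i/\theta)\rceil$. Then, for every $\boldsymbol\nu$ satisfying (9), $\mathbf s+\boldsymbol\nu\in\mathcal J_\ell$ and $2^{|\mathbf s+\boldsymbol\nu|}\le e^{R(\theta)}4^\ell$.

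Let $\mathcal Q_j$ be any nested partitions that contain the fixed cuts, with $\mathcal Q_0$ trivial. There are mutually orthogonal projections $\Delta_{\boldsymbol\nu}$, indexed by the solutions of (9), such that
$$\Delta_{\boldsymbol\nu}=E_{\mathbf s+\boldsymbol\nu}\Delta_{\boldsymbol\nu}=\Delta_{\boldsymbol\nu}E_{\mathbf s+\boldsymbol\nu},\qquad\|\Delta_{\boldsymbol\nu}G\|_4\le2^\ell\|G\|_4.$$
Their sum $\Pi$ satisfies $\|F-\Pi F\|\le C_1\theta$ for all $F\in\mathcal F(a)$, where $C_1$ depends only on $M$.

*Proof:* Write $p=p(\theta)$. The vector $\mathbf s$ is nonincreasing and vanishes after lag $p<\ell$. By (5), $s_1\le\ell$ for small $\theta$. Moreover, $2^{|\mathbf s|}\le e^{R(\theta)}2^p$. This proves the first assertion. For $i>p$, admissibility gives $a_i\le(p+1)a_{p+1}/i\le\ell\theta/i$. Thus, for all $i$,
$$a_i2^{-s_i}\le\theta\min(1,\ell/i). \tag{14}$$

Let $c_j(x)$ be the point nearest to zero in the closure of the cell of $x$ made by the fixed cuts of level $j$. For $j\ge1$, the function $x/(1+|x|)$ varies by at most $2^{1-j}$ on that cell, and zero is a cut. Therefore
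$$|x-c_j(x)|\le2^{1-j}(1+|x|)^2,$$
which is also true for $j=0$. Let $E_{i,j}$ average the coordinate $u_i$ over its cell in $\mathcal Q_j$, with all other coordinates kept. A conditional expectation is a best approximation in $L^2$, so
$$\|F-E_{i,j}F\|^2\le a_i^2E\big(U_0-c_j(U_0)\big)^2\le Ca_i^24^{-j}. \tag{15}$$

Put $\Delta_{i,0}=E_{i,s_i}$, and $\Delta_{i,l}=E_{i,s_i+l}-E_{i,s_i+l-1}$ for $l\ge1$. For a finitely supported $\boldsymbol\nu$, let $\Delta_{\boldsymbol\nu}=\prod_i\Delta_{i,\nu_i}$. The inputs being independent, these are mutually orthogonal projections. They sum to the identity, since step functions of finitely many coordinates are dense in $L^2$. Their relation to $E_{\mathbf s+\boldsymbol\nu}$ is immediate. Under (9), at most $\ell$ factors are differences of two conditional expectations, which gives the $L^4$ bound.

The sum of $\Delta_{\boldsymbol\nu}$ over $\nu_i>l$ is $I-E_{i,s_i+l}$. By (14) and (15),
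$$\sum_{\boldsymbol\nu}\nu_i\|\Delta_{\boldsymbol\nu}F\|^2=\sum_{l\ge0}\|F-E_{i,s_i+l}F\|^2\le C\theta^2\min(1,\ell^2/i^2).$$
Every component omitted from $\Pi$ has $\sum_i\nu_iw_i>\ell$. Hence
$$\|F-\Pi F\|^2\le\frac{C\theta^2}{\ell}\sum_iw_i\min(1,\ell^2/i^2)\le C_1^2\theta^2.\qquad■$$

### C. Mean and variance of the statistic

*Lemma 5:* Let $g=F-\hat F$. With probability tending to one, uniformly over $F\in\mathcal F(b)$ and the distributions in (1), all pairs (11) satisfy
$$S_{\ell,\mathbf j}\le2^{2\ell}\big(\|g\|+C2^{-11\ell}\big)^2+2^{1-20\ell}$$
and
$$S_{\ell,\mathbf j}\ge2^{-2\ell}\big(\|E_{\mathbf j}g\|_1-C2^{-11\ell}\big)_+^2-2^{1-20\ell}.$$

*Proof:* Let $\mathcal E$ be the event that every cell of $\mathcal Q_j$ has probability at most $2^{1-j}$ whenever $2^j\le n^{1/3}$. It depends only on the first half of the data. The input distribution function is continuous, and its empirical version is uniformly within $O_P(n^{-1/2})$ of it, whatever $f$ is. Hence $P(\mathcal E)\to1$ uniformly.

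Fix a pair satisfying (11). By Lemma 3, the product partition defined by $\mathbf j$ involves only lags up to $q$ and has at most $2^{|\mathbf j|+2\ell}$ cells. On $\mathcal E$, each cell has probability at most $\pi_{\mathbf j}=2^{2\ell-|\mathbf j|}$.

Let $S^0$ be (10) with $e_t$ replaced by $e_t^0=[g(\mathbf U_t^q)+Z_t]_H$. Let $I_{tt'}$ be the product of kernels in (10). For any instant $v$, at least one of the blocks $\mathbf U_t^q$, $\mathbf U_{t'}^q$ does not contain $U_v$. That block is independent of the other block, $U_v$, and the first half taken together. Therefore $E\{|U_v|I_{tt'};\mathcal E\}\le M\pi_{\mathbf j}$. By (13),
$$E\{|S_{\ell,\mathbf j}-S^0|;\mathcal E\}\le C2^{|\mathbf j|}\pi_{\mathbf j}Hq^{1-\alpha}\le C2^{-27\ell}. \tag{16}$$

Given the first half, $S^0$ is a U-statistic of $N\ge n/(4q)$ i.i.d. blocks. On $\mathcal E$, its kernel has second moment at most $4^{|\mathbf j|}\pi_{\mathbf j}H^4$. The conditional mean of the kernel given one block is bounded by $2^{|\mathbf j|}\pi_{\mathbf j}H^2$. The variance formula for U-statistics and (11) give
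$$\operatorname{var}S^0\le\frac{4\cdot2^{48\ell}}N+\frac{4\cdot2^{|\mathbf j|+46\ell}}{N^2}\le C2^{-47\ell}. \tag{17}$$

Let $\bar S$ be the mean of $S^0$ given the first half. From (16) and (17),
$$P\{\mathcal E,\ |S_{\ell,\mathbf j}-\bar S|>2^{1-20\ell}\}\le C2^{-7\ell}.$$
There are at most $2^{5\ell}$ vectors at level $\ell$, and $\ell\ge\log\log n$. So the sum of these probabilities over all pairs tends to zero.

It remains to bound $\bar S$. Let $\bar e$ be the conditional mean of $e_t^0$ given the cell, with value $\bar e_x$ on the cell $x$. Then
$$\bar S=2^{|\mathbf j|}\sum_xP(x)^2\bar e_x^2.$$
The bound on $P(x)$ gives $\bar S\le2^{2\ell}\|\bar e\|^2$. The bound on the number of cells and the Cauchy–Schwarz inequality give $\bar S\ge2^{-2\ell}\|\bar e\|_1^2$.

Given the inputs, clipping changes the mean of the residual by at most $(g^2(\mathbf U_t^q)+M^2)/H$. Applying (13) to $F$ and $\hat F$, we get
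$$\|\bar e-E_{\mathbf j}g\|\le C(H^{-1}+q^{1-\alpha})\le C2^{-11\ell},$$
and both inequalities follow. ■

### D. A system that imitates noise

The construction below uses the moving-maximum fields of extreme value theory, [16]. The same device appears in information theory as the Poisson functional representation, [17].

*Lemma 6:* Let $a$ be admissible, $f\le f^*$, $r>0$, and $0<\varepsilon\le\vartheta(r)/(48f^*)$. Put $p=p(\vartheta(r))$. There is a random system $F$, independent of the input, that satisfies the Lipschitz condition in (2), has $F(u)\sim\mathcal N(0,\varepsilon^2)$ for every $u$, and has the following property.

Take $N\ge2$ points, which are pasts $\mathbf U_t$ at distinct instants or independent copies of such a past. Divide them into groups, and let $N_2$ be the number of ordered pairs of points from different groups. Given the points, let $\mathrm{TV}$ be the total variation distance between the joint law of the values of $F$ and the product of its laws on the groups. Then
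$$E\,\mathrm{TV}\le2/N+8N_22^{-p}e^{-r}\log N.$$

*Proof:* The system will depend only on $u_1,\ldots,u_p$. Put $\beta_i=a_i/(3\varepsilon)$ and
$$\varphi(x)=\prod_{i=1}^p\frac{\beta_i}2e^{-\beta_i|x_i|}.$$
Let $\Xi$ be a Poisson process of unit intensity on $\mathbb R^p\times(0,\infty)$, and define
$$\Gamma(u)=\inf_{(x,\tau)\in\Xi}\frac{\tau}{\varphi(u-x)}.$$
The set $B_L(u)=\{(x,\tau):\tau\le L\varphi(u-x)\}$ has measure $L$. So $\Gamma(u)$ is standard exponential for every $u$. From the form of $\varphi$, almost surely
$$|\log\Gamma(u)-\log\Gamma(v)|\le\sum_i\beta_i|u_i-v_i|\quad\text{for all }u,v.$$

Let $\Gamma'$ be an independent copy of $\Gamma$. Then $\log(\Gamma(u)/\Gamma'(u))$ is standard logistic. With $\Phi$ the standard normal distribution function, put
$$\psi(y)=\Phi^{-1}\Big(\frac{e^y}{1+e^y}\Big),\qquad F(u)=\varepsilon\,\psi\Big(\log\frac{\Gamma(u)}{\Gamma'(u)}\Big).$$
Clearly, $F(u)\sim\mathcal N(0,\varepsilon^2)$. The function $\Phi'(\Phi^{-1}(z))$ is concave on $[0,1]$, and therefore at least $\sqrt{2/\pi}\min(z,1-z)$. It follows that $\psi'\le\sqrt{\pi/2}<3/2$. Thus $F$ has Lipschitz constant at most $3\varepsilon\beta_i=a_i$ in $u_i$.

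Fix the points and take $L=2\log N$. The intersection $B_L(u)\cap B_L(v)$ has measure $L\omega(u,v)$, where
$$\omega(u,v)=\int\min\{\varphi(u-x),\varphi(v-x)\}\,dx.$$
Let $B_k$ be the union of the sets $B_L(u)$ over the $k$th group. Let $O_k$ be the part of $B_k$ shared with other groups. Define a process $\Xi_k$ that coincides with $\Xi$ on $B_k\setminus O_k$ and is a fresh, independent Poisson process elsewhere. The sets $B_k\setminus O_k$ are disjoint, so the $\Xi_k$ are independent copies of $\Xi$.

On the $k$th group, $\Xi_k$ and $\Xi$ give the same values of $\Gamma$, unless one of the values from $\Xi$ exceeds $L$ or one of the two processes has a point in $O_k$. Treating $\Gamma'$ in the same way, we obtain
$$\mathrm{TV}\le2Ne^{-L}+4L\sum\omega(u,v), \tag{18}$$
with the sum over ordered pairs from different groups.

Bounding the minimum by the geometric mean, we get
$$\omega(u,v)\le\prod_{i=1}^p\chi\big(\beta_i(u_i-v_i)\big),\qquad\chi(y)=(1+|y|/2)e^{-|y|/2}.$$
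Since $\int\chi=8$, we have $E\chi(\beta_i(U_0-y))\le8f^*/\beta_i$ for every $y$.

For $u=\mathbf U_t$ and $v=\mathbf U_{t'}$ with $t'<t$, integrate over $U_{t-1},U_{t-2},\ldots,U_{t-p}$ in this order. Once the first $i-1$ factors have been replaced by their bounds, $U_{t-i}$ occurs only in the $i$th factor. Hence, even if the two pasts overlap,
$$E\omega(u,v)\le\prod_{i=1}^p\frac{24f^*\varepsilon}{a_i}\le\prod_{i=1}^p\frac{\vartheta(r)}{2a_i}=2^{-p}e^{-r}.$$
The same bound holds for independent pasts. Inserting it in (18) completes the proof. ■

*Lemma 7:* Let $N\to\infty$, $r=2\log N$, and $N^{-\gamma}\le\varepsilon\le\vartheta(r)/(48f^*)$. The system of Lemma 6 has the following properties.

(i) The joint law of the input and $F(\mathbf U_1),\ldots,F(\mathbf U_N)$ is within $o(1)$ in total variation of the law in which these values are i.i.d. $\mathcal N(0,\varepsilon^2)$ and independent of the input.

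(ii) $P\{F\in\mathcal F(a),\ d(F)\ge\varepsilon/20\}\to1$.

*Proof:* Let every point form its own group. The bound of Lemma 6 is then at most $2/N+8\cdot2^{-p}\log N$. It tends to zero, since $p\ge c\sqrt{\log N}$ by (7). This proves (i), as well as the same statement for $N$ independent pasts $u^1,\ldots,u^N$.

As $\varepsilon\to0$, we have $|F(0)|\le M$ with probability tending to one. Take a net $\mathcal W_\eta$ of accuracy $\varepsilon/20$. By Lemma 1 and the choice of $\gamma$, $\log|\mathcal W_\eta|=o(N)$.

If $d(F)<\varepsilon/20$, some $G\in\mathcal W_\eta$ has $\|F-G\|\le\varepsilon/10$. By Markov's inequality, the event
$$\min_{G\in\mathcal W_\eta}\sum_{t=1}^N\big(F(u^t)-G(u^t)\big)^2\le N\varepsilon^2/25$$
then has probability at least $3/4$ given $F$.

On the other hand, a ball of radius $\sqrt N\varepsilon/5$ in $\mathbb R^N$ has volume at most $(2\pi e\varepsilon^2/25)^{N/2}$. So it contains an i.i.d. $\mathcal N(0,\varepsilon^2)$ vector with probability at most $(e/25)^{N/2}$. Therefore
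$$\tfrac34P\{d(F)<\varepsilon/20\}\le|\mathcal W_\eta|(e/25)^{N/2}+o(1)\to0.\qquad■$$

## REFERENCES

[1] W. Greblicki, "Nonparametric input density-free estimation of the nonlinearity in Wiener systems," *IEEE Transactions on Information Theory*, vol. 56, pp. 3575–3580, 2010.

[2] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

[3] R. Haber and H. Unbehauen, "Structure identification of nonlinear dynamic systems—A survey on input/output approaches," *Automatica*, vol. 26, pp. 651–677, 1990.

[4] J. Schoukens, R. Pintelon, Y. Rolain, M. Schoukens, K. Tiels, L. Vanbeylen, A. Van Mulders, and G. Vandersteen, "Structure discrimination in block-oriented models using linear approximations: A theoretic framework," *Automatica*, vol. 53, pp. 225–234, 2015.

[5] M. Pawlak and J. Lv, "Nonparametric testing for Hammerstein systems," *IEEE Transactions on Automatic Control*, vol. 67, 2022.

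[6] Y. Fan and Q. Li, "Consistent model specification tests: Omitted variables and semiparametric functional forms," *Econometrica*, vol. 64, pp. 865–890, 1996.

[7] W. Stute and L.-X. Zhu, "Nonparametric checks for single-index models," *Annals of Statistics*, vol. 33, pp. 1048–1083, 2005.

[8] J.L. Horowitz and V.G. Spokoiny, "An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative," *Econometrica*, vol. 69, pp. 599–631, 2001.

[9] Yu. Ingster and N. Stepanova, "Estimation and detection of functions from anisotropic Sobolev classes," *Electronic Journal of Statistics*, vol. 5, pp. 484–506, 2011.

[10] A. Mas, "Lower bound in regression for functional data by representation of small ball probabilities," *Electronic Journal of Statistics*, vol. 6, pp. 1745–1778, 2012.

[11] B. Adcock, G. Maier, and R. Parhi, "Towards sharp minimax risk bounds for operator learning," arXiv preprint, 2025.

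[12] S. Boyd and L.O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Transactions on Circuits and Systems*, vol. 32, pp. 1150–1161, 1985.

[13] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken: Wiley, 2006.

[14] Y. Baraud, "Non-asymptotic minimax rates of testing in signal detection," *Bernoulli*, vol. 8, pp. 577–606, 2002.

[15] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge: Cambridge University Press, 2014.

[16] L. de Haan, "A spectral representation for max-stable processes," *Annals of Probability*, vol. 12, pp. 1194–1204, 1984.

[17] C.T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Transactions on Information Theory*, vol. 64, pp. 6967–6978, 2018.
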